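\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The sine-cosine transform of $\gamma$-matrices:\\
a spectrum clustered at the primitive twelfth roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-matrices are the real matrices diagonalized by an orthogonal
matrix $Q_n$, whose columns are sampled cosines of increasing frequency
followed by sampled sines of decreasing frequency. We ask what the eigenvalues
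of $Q_n$ itself are. For every $n\ge3$ we show that they lie on the two arcs
$|\re z|>1/\sqrt2$ of the unit circle and that none is a primitive twelfth root
of unity, and we count exactly those with $|\re z|>\sqrt3/2$. As $n\to\infty$
they cluster at the four primitive twelfth roots of unity. The outliers, whose
number has order $\log n$, fill the two arcs with a density that depends on the
parity of $n$. For large $n$ we locate every eigenvalue up to an error
$O(n^{-c})$, where $c>0$ is a small absolute constant, by means of two explicit
equations involving the Gamma function.
\end{abstract}

\section{Introduction}

Matrix algebras diagonalized by a fast transform are a standard source of
preconditioners for Toeplitz systems. Boccuto, Gerace, Giorgetti and Greco
\cite{BGGG} introduced one of them, the algebra of $\gamma$-matrices
$Q_n\Lambda Q_n^T$, with $\Lambda$ real and diagonal. They gave fast algorithms
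for the map $\mathbf{x}\mapsto Q_n\mathbf{x}$, which they call the discrete
sine-cosine transform. It is an orthonormal form of the real discrete Fourier
transform (see, e.g., \cite{Ersoy}).

The eigenvalues of a transform govern its iterates and its fractional powers.
The Fourier matrix has order four, and its multiplicities follow from Gauss sums
(see, e.g., \cite{MP}). The Hartley matrix and the symmetric orthonormal sine
and cosine transforms are involutions (see, e.g., \cite{PY}, \cite{Tseng}), and
the non-normalized versions of the latter have at most six distinct eigenvalues
\cite{BDYS}. For a non-symmetric example, the DCT-II, see \cite{CEK}. The matrix
$Q_n$ is not symmetric, and we know of no earlier result on its spectrum.

In this paper we determine this spectrum, for the order and the signs of the
columns fixed in \cite{BGGG}. We first give exact results, valid for all
$n\geq3$. The matrix $Q_n$ has infinite order, and its eigenvalues satisfy
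$|\re z|>1/\sqrt2$ and $|\re z|\ne\sqrt3/2$. We find the number of those with
$|\re z|>\sqrt3/2$, which is about $n/2$ for even $n$ and about $n/4$ for odd
$n$. Then we let $n$ be large. We prove that every non-real eigenvalue is either
within $O(n^{-c})$ of one of the points $\pm e^{\pm\ii\pi/6}$, or has real part
\[
\pm\tfrac12\sqrt{3\pm\sech\pi t}+O(n^{-1/2}),
\]
where $t$ solves one of two explicit equations. Theorem \ref{main} gives the
equations, the signs and the multiplicities. It follows that, for fixed
$0<\varepsilon<1$, the matrix $Q_n^6+I$ is within $\varepsilon$, in the spectral
norm, of a matrix of rank $O(\log n)$, and that this order is sharp.

The closest earlier results concern other matrices. Logarithmically many
outliers occur for time and frequency limiting operators \cite{Slepian},
\cite{LW} and for blocks of the Fourier matrix \cite{EMT}. For sections of the
Hilbert matrix they were counted, with error $o(\log n)$, by Widom \cite{Widom},
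and Fedele \cite{Fedele} extended the count to Hankel matrices with piecewise
continuous symbols. Equations with the phase $\arg\Gamma(\frac12+\ii t)$ go back
to Slepian's work. Deift, Its and Krasovsky \cite{DIK} proved one for Toeplitz
matrices with a two-valued symbol, at a fixed distance from the cluster points.
Our problem leads to an indefinite Hankel matrix whose entries depend on $n$,
to which these theorems do not apply, and we follow the single eigenvalues down
to a distance of order $n^{-c}$ from the cluster points. We glue solutions of
half-line problems into approximate eigenvectors, and exclude further
eigenvalues by a trace. This scheme was used for the fractional Laplacian in
\cite{Kw}. Here the trace has to be known up to its constant term.

Section 2 reduces $Q_n$ to a symmetric matrix of half its size. Section 3
studies the associated Hankel matrix. Section 4 constructs the approximate
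eigenvectors, and Section 5 computes the eigenvalues.

\section{Spectral characterization of $Q_n$}

Let $n\ge3$ and $p=\lfloor(n-1)/2\rfloor$. As in \cite{BGGG}, let $Q_n$ have
columns $\mathbf{q}^{(0)},\dots,\mathbf{q}^{(n-1)}$, where for $k=0,\dots,n-1$
and $j=1,\dots,p$
\[
q^{(0)}_k=\frac1{\sqrt n},\qquad
q^{(j)}_k=\sqrt{\frac2n}\cos\frac{2\pi jk}n,\qquad
q^{(n-j)}_k=\sqrt{\frac2n}\sin\frac{2\pi jk}n,
\]
and $q^{(n/2)}_k=(-1)^k/\sqrt n$ if $n$ is even. Put
\[
a=\frac{2-\sqrt2}4,\qquad b=\frac{2+\sqrt2}4,\qquad \tau=8a^2=3-2\sqrt2 .
\]
Then $a+b=1$, $b-a=1/\sqrt2$, $ab=1/8$, $a^2+b^2=3/4$ and $\tau^2=6\tau-1$.
Define the symmetric matrices
\[
C=\Bigl(\frac2{\sqrt n}\cos\frac{2\pi jk}n\Bigr)_{j,k=1}^p,\qquad
S=\Bigl(\frac2{\sqrt n}\sin\frac{2\pi jk}n\Bigr)_{j,k=1}^p,\qquad M=aC+bS .
\]
Let $\one$ denote a vector of ones. Set $\mathbf{d}=((-1)^j)_{j=1}^p$ for even
$n$ and $\mathbf{d}=\mathbf 0$ for odd $n$. The product formulas give
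\begin{equation}\label{squares}
\begin{gathered}
S^2=I,\qquad C^2=I-\frac2n(\one\one^T+\mathbf{d}\mathbf{d}^T),\\
(CS+SC)_{j,l}=\frac4n\sum_{k=1}^p\sin\frac{2\pi k(j+l)}n .
\end{gathered}
\end{equation}
We use Gauss's theorem that
$\mathfrak g_n=n^{-1/2}\sum_{k=0}^{n-1}e^{2\pi\ii k^2/n}$ equals
$1+\ii$, $1$, $0$, $\ii$ for $n\equiv0,1,2,3\pmod4$, respectively.

From now on, $x_1,\dots,x_p$ denote the eigenvalues of $-M$. The next result is
an instance of the classical description of a product of two reflections (see,
e.g., \cite{Halmos}).

\begin{proposition}\label{charpoly}
One has
\[
\det(zI-Q_n)=\Delta_n(z)\prod_{j=1}^p(z^2-2x_jz+1),
\]
where $\Delta_n(z)$ is $z-1$ for odd $n$, $(z-1)^2$ for $n\equiv0\pmod 4$, and
$z^2-1$ for $n\equiv2\pmod4$.
\end{proposition}

\begin{proof}
The Hartley matrix
$H=n^{-1/2}(\cos\frac{2\pi jk}n+\sin\frac{2\pi jk}n)_{j,k=0}^{n-1}$ is a
symmetric involution. For $j=1,\dots,p$ it maps the vectors
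$\mathbf{e}_j^\pm=(\mathbf{e}_j\pm\mathbf{e}_{n-j})/\sqrt2$ to
$\mathbf{q}^{(j)}$ and $\mathbf{q}^{(n-j)}$, respectively. Let $V$ have the $p$
orthonormal columns $\sqrt b\,\mathbf{e}_j^--\sqrt a\,\mathbf{e}_j^+$. Then
$I-2VV^T$ maps $\mathbf{e}_j$ to $\mathbf{e}_j^+$ and $\mathbf{e}_{n-j}$ to
$\mathbf{e}_j^-$, and fixes the remaining coordinate vectors. Hence
$Q_n=H(I-2VV^T)$. Moreover, $V^THV=M$. Since
$(zI-H)^{-1}H=(zH+I)/(z^2-1)$, the matrix determinant lemma gives
\[
\det(zI-Q_n)=\frac{\det(zI-H)}{(z^2-1)^p}\,\det\bigl((z^2+1)I+2zM\bigr).
\]
The first factor is $\Delta_n(z)$, because
$\tr H=\re\mathfrak g_n+\im\mathfrak g_n$.
\end{proof}

\begin{theorem}\label{arcs}
For every $j$ we have $1/\sqrt2<|x_j|<1$, and exactly $\lfloor p/2\rfloor$ of
the $x_j$ are positive. In particular, the non-real eigenvalues of $Q_n$ are the
$2p$ numbers $x_j\pm\ii\sqrt{1-x_j^2}$.
\end{theorem}

\begin{proof}
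Let $\mathbf{v}$ be a real unit eigenvector of $M$. By (\ref{squares}),
$\|S\mathbf{v}\|=1$ and $\|C\mathbf{v}\|\le1$, so that
$b-a\le\|M\mathbf{v}\|\le b+a$. Suppose that one of the two bounds is attained.
Then $C\mathbf{v}=\pm S\mathbf{v}$. Thus $\|C\mathbf{v}\|=1$, and
(\ref{squares}) gives $\one^T\mathbf{v}=\mathbf{d}^T\mathbf{v}=0$. Put
$F(z)=\sum_{j=1}^pv_jz^j$. These relations imply that $\re F(z)^2=0$ whenever
$z^n=1$. So the polynomial
\[
F(z)^2+z^nF(1/z)^2,
\]
of degree less than $n$, has $n$ roots and vanishes identically. For $z>0$ both
terms are nonnegative. Hence $F=0$, a contradiction.

The matrix $uaC+bS$ is non-singular for $0\le u\le1$, so $M$ and $S$ have the
same inertia. Finally, $S$ is an involution with trace
$\im\mathfrak g_n\in\{0,1\}$, and thus has $\lfloor p/2\rfloor$ negative
eigenvalues.
\end{proof}

\section{Structural characterization by a Hankel matrix}

A point of the unit circle is a primitive twelfth root of unity if and only if
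its real part $x$ satisfies $4x^2=3$. So we consider
\[
W=4M^2-3I,
\]
whose eigenvalues are the numbers $4x_j^2-3$. Summing the sines in
(\ref{squares}), we see that $W=(w_{j+l})_{j,l=1}^p$ is a Hankel matrix, with
\begin{equation}\label{hankel}
n\,w_r=\begin{cases}
2\cot(\pi r/n)& n\text{ even},\ r\text{ odd},\\
-2\tau& n\text{ even},\ r\text{ even},\\
\cot(\pi r/(2n))-\tau& n\text{ odd},\ r\text{ odd},\\
-\tan(\pi r/(2n))-\tau& n\text{ odd},\ r\text{ even}.
\end{cases}
\end{equation}

\begin{proposition}
For every $n\ge3$, the matrix $Q_n$ has infinite order.
\end{proposition}

\begin{proof}
Otherwise all the $2x_j$ are algebraic integers. For even $n$ we have
$\tr W=-\tau(n-2)/n$, and for odd $n$ we have
\[
2\sqrt2\,\tr M=(\sqrt2-1)(\re\mathfrak g_n-n^{-1/2})+(\sqrt2+1)\im\mathfrak g_n .
\]
Since $\tau$ and $\sqrt2-1$ are algebraic units, $2/n$, respectively
$n^{-1/2}$, would be an algebraic integer. This is false.
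\end{proof}

\subsection{The inertia of $W$}

We recall the trigonometric case of a determinant of Frobenius \cite{Frob}. If
$\Theta=\sum_{j=1}^k(\xi_j+\eta_j)$, then
\begin{equation}\label{frob}
\det\bigl(\cot(\xi_j+\eta_l)+u\bigr)_{j,l=1}^k=(\cos\Theta+u\sin\Theta)\,
\frac{\prod_{j<l}\sin(\xi_j-\xi_l)\sin(\eta_j-\eta_l)}
{\prod_{j,l}\sin(\xi_j+\eta_l)} .
\end{equation}
Indeed, both sides are affine in $u$, and for $u=\pm\ii$ the formula reduces to
Cauchy's determinant.

\begin{theorem}\label{inertia}
For every $n\ge3$, no primitive twelfth root of unity is an eigenvalue of $Q_n$.
Moreover,
\[
\#\{j:|x_j|>\sqrt3/2\}=\begin{cases}
\lfloor(n+1)/8\rfloor&\text{if $n$ is odd},\\
n/4-1&\text{if } n\equiv0\pmod4,\\
2\lfloor n/8\rfloor&\text{if } n\equiv2\pmod4.
\end{cases}
\]
\end{theorem}

\begin{proof}
We have to show that $W$ is non-singular and to count its positive eigenvalues.

We first consider odd $n$. The entries of $nW$ are $\cot(\xi_j+\xi_l)-\tau$,
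where $\xi_j=\frac{\pi j}{2n}+\frac{\pi j}2+\frac\pi4$. We have
$\sin(\xi_j-\xi_l)\neq0$ for $j\ne l$, and $\sin2\xi_j$ has sign $(-1)^j$. Put
$\vartheta=\arctan\tau\in(0,\pi/8)$. By (\ref{frob}), the leading principal minor
of order $k$ has the sign of $\cos\Theta_k$, where
\[
\Theta_k=\vartheta+\frac{\pi k}2+\frac{\pi k(k+1)}{2n}.
\]
As $2\sin2\vartheta=2/3$ is not an algebraic integer, $\vartheta/\pi$ is
irrational, and none of these minors vanishes. By Jacobi's rule, the number of
negative eigenvalues is the number of sign changes in
$\cos\Theta_0,\dots,\cos\Theta_p$. Since $0<\Theta_k-\Theta_{k-1}<\pi$, it equals
\[
\Bigl\lfloor\frac{\Theta_p}\pi+\frac12\Bigr\rfloor
=\Bigl\lfloor\frac{3n+2}8+\frac\vartheta\pi-\frac1{8n}\Bigr\rfloor
=\Bigl\lfloor\frac{3n+2}8\Bigr\rfloor .
\]
In the last step we used that $3n+2$ is odd and
$|\vartheta/\pi-1/(8n)|<1/8$. Subtracting from $p$, we get
$\lfloor(n+1)/8\rfloor$.

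Now let $n$ be even and $q=\lfloor p/2\rfloor$. If the odd indices are listed
first, $\frac n2W$ becomes $Y(\tau)$, where
\[
Y(u)=\begin{pmatrix}-u\one\one^T&G\\G^T&-u\one\one^T\end{pmatrix},\qquad
G=\Bigl(\cot\frac{\pi(j+l)}n\Bigr)_{j\text{ odd},\ l\text{ even}} .
\]
The matrix $Y(0)$ has $\rank G$ positive eigenvalues, and $Y(u)$ is
non-increasing in $u$. So, if $Y(u)$ is non-singular for all $u>0$, then $W$ has
$\rank G$ positive eigenvalues.

If $4\mid n$, then $G$ is $(q+1)\times q$, with $q=n/4-1$. The square matrix
$(G\ \one)$ is non-singular. Indeed, a non-trivial combination of $1$ and the $q$
functions $\cot(\xi+\pi l/n)$ is a non-zero rational function of $e^{2\ii\xi}$ of
degree at most $q$, and cannot vanish at the $q+1$ points $\xi=\pi j/n$. Let
$(\mathbf{y},\mathbf{z})$ be in the kernel of $Y(u)$, $u>0$. The first block row
gives $\mathbf{z}=\mathbf 0$ and $\one^T\mathbf{y}=0$. The second gives
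$G^T\mathbf{y}=\mathbf 0$, whence $\mathbf{y}=\mathbf 0$. Moreover,
$\rank G=q$.

If $n=4q+2$, then $G$ is square and symmetric, and $Y(u)$ is similar to
$(G-u\one\one^T)\oplus(-G-u\one\one^T)$. In (\ref{frob}) we now have
$\Theta=q\pi/2$, so that $\det(G+u\one\one^T)$ is a non-zero constant times
$\cos(q\pi/2)+u\sin(q\pi/2)$. Thus $Y(u)$ is non-singular for $u>0$, and
$\rank G=2\lfloor q/2\rfloor=2\lfloor n/8\rfloor$.
\end{proof}

\subsection{The Frobenius norm of $W$}

Let $\gamma_E$ be Euler's constant, and put $L_n=\log(2n/\pi)+\gamma_E+1$. Note
that $n-2p$ is $1$ for odd $n$ and $2$ for even $n$.

\begin{proposition}\label{trace}
One has
\[
\sum_{j=1}^p(4x_j^2-3)^2=\frac4{\pi^2}L_n+(n-2p)\Bigl(\frac{3\tau}2-1\Bigr)
+O\Bigl(\frac{\log n}n\Bigr).
\]
\end{proposition}

\begin{proof}
In this proof, $\approx$ means equality up to $O(n^{-1}\log n)$. The left side is
$\sum_rN_rw_r^2$, where $N_r=\min(r-1,2p+1-r)$. For even $n$, (\ref{hankel})
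gives
\begin{equation}\label{treven}
\tr W^2\approx\frac8{n^2}\sum_{r<n/2,\ r\text{ odd}}(r-1)\cot^2\frac{\pi r}n
+\frac{\tau^2}2 .
\end{equation}
For odd $n$ we pair $r$ with $n-r$. The trigonometric parts of $w_r$ and
$w_{n-r}$ are opposite and $|N_r-N_{n-r}|=1$, so the mixed terms contribute
$O(n^{-1}\log n)$. Hence
\begin{equation}\label{trodd}
\tr W^2\approx\frac1{n^2}\sum_{r<n,\ r\text{ odd}}\bigl(2\min(r,n-r)-1\bigr)
\cot^2\frac{\pi r}{2n}+\frac{\tau^2}4 .
\end{equation}
Since $\sum_{r\text{ odd}}r^{-2}=\pi^2/8$, the summand $-1$ in the weights
contributes $\approx-1$ to (\ref{treven}) and $\approx-1/2$ to (\ref{trodd}).
From what remains of either sum we subtract
\[
\frac8{\pi^2}\sum_{r<n/2,\ r\text{ odd}}\frac1r\approx\frac4{\pi^2}(\log n+\gamma_E).
\]
This leaves a Riemann sum, of mesh $2/n$, of a function of bounded variation. By
the identities $4\cot^2y=4\csc^2y-4$ and
$\cot^2\frac y2+\tan^2\frac y2=4\csc^2y-2$, the corresponding integral is
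\[
\int_0^{1/2}\Bigl(\frac{4x}{\sin^2\pi x}-\frac4{\pi^2x}-2(n-2p)x\Bigr)dx
=\frac4{\pi^2}\Bigl(1+\log\frac2\pi\Bigr)-\frac{n-2p}4 .
\]
Therefore $\tr W^2\approx4L_n/\pi^2+(n-2p)(\tau^2-3)/4$, and
$(\tau^2-3)/4=3\tau/2-1$.
\end{proof}

Proposition \ref{trace} already shows that the spectrum clusters at
$\pm e^{\pm\ii\pi/6}$. Its constant term will be needed in Section 5.

\section{Construction of approximate eigenvectors}

Let $t\ge0$ and $s=\frac12+\ii t$, so that $\bar s=1-s$. We write $O_*(y)$ for a
number or a vector of Euclidean norm at most $Ke^{Kt}y$, with $K$ an absolute
constant. A half-integer is an element of $\mathbb Z+\frac12$. Define
\begin{equation}\label{phases}
\begin{gathered}
\Phi(t)=t\log\frac{2n}\pi-\arg\Gamma\Bigl(\frac12+\ii t\Bigr),\\
\delta_\pm(t)=\arctan\Bigl(2^{\mp1/2}\tanh\frac{\pi t}2\Bigr),\qquad
\varrho_\pm(t)=\frac12\sqrt{3\pm\sech\pi t},
\end{gathered}
\end{equation}
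where the argument is continuous and vanishes at $t=0$. Moreover, set
\[
E=e^{\ii\Phi},\qquad \chi=\sqrt{2\cosh\pi t}=\sqrt{2\sin\pi s},\qquad
\kappa_\pm=\frac{e^{\pm\ii\pi s/2}E}\chi,\qquad A=\frac{\chi E}{\sqrt n}.
\]
Since $|\Gamma(s)|^2=\pi/\cosh\pi t$, we have
$A=2^s(n/\pi)^{s-1}/\Gamma(s)$. If $\beta=\arctan\tanh(\pi t/2)$, then
$\cos2\beta=\sech\pi t$ and
\begin{equation}\label{kappa}
\kappa_++\kappa_-=Ee^{-\ii\beta},\qquad \kappa_+-\kappa_-=\ii Ee^{\ii\beta},\qquad
be^{\ii\beta}\pm ae^{-\ii\beta}=\varrho_\pm e^{\ii\delta_\pm}.
\end{equation}

\subsection{The building blocks}

We use three functions, each equal to zero outside the indicated interval:
\begin{gather*}
P(x)=A\Bigl(\frac{\pi x}n\Bigr)^{s-1}=\frac{2^sx^{s-1}}{\Gamma(s)}\qquad(x>0),\\
T(x)=A\tan^{s-1}\frac{\pi x}n,\qquad U(x)=\frac{T(x)}{\cos(\pi x/n)}\qquad(0<x<n/2).
\end{gather*}
We also use two sequences, $(m_j)$ indexed by the integers and $(\ell_r)$ indexed
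by the half-integers. They vanish at negative indices, and for $|z|<1$
\[
\sum_jm_jz^j=\Bigl(\frac{1+z}{1-z}\Bigr)^s,\qquad
\sum_r\ell_rz^{r-1/2}=\frac2{1+z}\Bigl(\frac{1+z}{1-z}\Bigr)^s .
\]
The $m_j$ are the Mittag-Leffler polynomials in $s$ (see, e.g., \cite{Bateman}).
In particular, $m_0=1$ and $m_1=2s$.

\begin{lemma}\label{darboux}
For $j\ge1$ and $r\ge1/2$, one has
\[
m_j=P(j)+O_*(j^{-3/2}),\qquad
\ell_r=P(r)+(-1)^{r-1/2}\,\overline{P(r)}+O_*(r^{-3/2}).
\]
\end{lemma}

\begin{proof}
Deforming Cauchy's integral onto the cuts $z=\pm e^u$, $u>0$, we obtain
\begin{gather*}
m_j=\frac{\sin\pi s}\pi\int_0^\infty
\Bigl(\coth^s\frac u2-(-1)^j\tanh^s\frac u2\Bigr)e^{-ju}\,du,\\
\ell_r=I_r+(-1)^{r-1/2}\,\overline{I_r},\qquad
I_r=\frac{\sin\pi s}\pi\int_0^\infty\frac{\coth^s(u/2)}{\cosh(u/2)}\,e^{-ru}\,du .
\end{gather*}
In both integrals the factor in front of the exponential is
$(2/u)^s+O_*(u^{1/2})$ for all $u>0$. The assertion follows from
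$\Gamma(s)\Gamma(1-s)=\pi/\sin\pi s$.
\end{proof}

For a function $\varphi$ and a sequence $(c_r)$, put
\[
\widehat\varphi(k)=\frac1{\sqrt n}\int_{\mathbb R}\varphi(x)e^{2\pi\ii xk/n}dx,\qquad
\widehat c(k)=\frac1{\sqrt n}\sum_rc_re^{2\pi\ii rk/n}.
\]
For $0<|k|<n/2$, the improper integrals and the series used below converge, by
Lemma \ref{darboux} and integration or summation by parts.

\begin{lemma}\label{table}
For real $k$ with $0<k<n/2$, we have
\[
\widehat P(\pm k)=\kappa_\pm\overline{P(k)},\qquad
\widehat m(\pm k)=\kappa_\pm\overline{T(k)},\qquad
\widehat\ell(\pm k)=\kappa_\pm\overline{U(k)} .
\]
Moreover, $\widehat T(\pm k)=\kappa_\pm\overline{m_k}$ if $k$ is an integer, and
$\widehat U(\pm k)=\kappa_\pm\overline{\ell_k}$ if $k$ is a half-integer.
\end{lemma}

\begin{proof}
Note that $\kappa_\pm\bar A=n^{-1/2}e^{\pm\ii\pi s/2}$. The first formula follows
from $\int_0^\infty x^{s-1}e^{\pm\ii\xi x}dx=\Gamma(s)e^{\pm\ii\pi s/2}\xi^{-s}$,
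$\xi>0$. The next two follow from Abel's theorem, because
$(1+z)/(1-z)=\pm\ii\cot\pi x$ for $z=e^{\pm2\pi\ii x}$.

Now put $J_\pm=\int_0^{1/2}\cot^{\bar s}(\pi x)e^{\pm2\pi\ii kx}dx$, with $k$ a
positive integer. The function $((1+z)/(1-z))^{\bar s}$ belongs to the Hardy
space $H^1$. So its Fourier coefficients of indices $k$ and $-k$ are
$\overline{m_k}$ and $0$, that is
\[
e^{\ii\pi\bar s/2}J_-+e^{-\ii\pi\bar s/2}J_+=\overline{m_k},\qquad
e^{\ii\pi\bar s/2}J_++e^{-\ii\pi\bar s/2}J_-=0 .
\]
Hence $J_\pm=e^{\pm\ii\pi s/2}\,\overline{m_k}/\chi^2$, and
$\widehat T(\pm k)=\chi EJ_\pm=\kappa_\pm\overline{m_k}$. The same computation
with the second generating function, which inserts the factor $1/\cos\pi x$ in
$J_\pm$, gives the formula for $\widehat U$.
\end{proof}

Write $x'=n/2-x$ and $P_1(x)=E^2\,\overline{P(x')}$. Thus
$P_1(x)=A(\pi x'/n)^{-s}$ for $x<n/2$, which is the singular part of $U$ at
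$n/2$.

\begin{lemma}\label{poisson}
Let $\varphi=T-P$ or $\varphi=U-P-P_1$, and let $r$ run over the integers or over
the half-integers. Then, uniformly for $0<|k|<n/2$,
\[
\frac1{\sqrt n}\sum_r\varphi(r)e^{2\pi\ii rk/n}=\widehat\varphi(k)+O_*(n^{-3/2}).
\]
\end{lemma}

\begin{proof}
We have $\varphi(x)=A\,h(x/n)$, where $h$ does not depend on $n$, is continuous
on $\mathbb R$, and is smooth outside $\{0,\frac12\}$. Let $d$ be the distance
from this set. Then $h^{(\nu)}=O_*(d^{1/2-\nu})$ for $d\le1$, $\nu=1,2$, and
$h^{(\nu)}=O_*(d^{-1/2-\nu})$ for $d\ge1$, $\nu=0,1,2$. Let $|y|\ge1$. In
$\widehat\varphi(y)=\chi E\int h(x)e^{2\pi\ii xy}dx$ we integrate by parts once,
bound the part $d<1/|y|$ directly, and integrate by parts again on the rest. This
gives $\widehat\varphi(y)=O_*(|y|^{-3/2})$.

By Poisson's formula, the sum in the statement equals
$\sum_{l\in\mathbb Z}(\pm1)^l\,\widehat\varphi(k+ln)$, with the minus sign for
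half-integers. To justify this, apply the formula with $h(x)e^{-\varepsilon x^2}$
in place of $h$, which obeys the same bounds uniformly in $0<\varepsilon\le1$,
and let $\varepsilon\to0$. The terms with $l\ne0$ add up to $O_*(n^{-3/2})$.
\end{proof}

\subsection{Gluing the blocks}

For $j\in\mathbb Z$, define
\[
g_j=m_j+T(j)-P(j).
\]
When $n$ is odd, set also $\zeta=(-1)^pE^2$ and
\[
f_j=(-1)^j\bigl[m_j+U(j)-P(j)-P_1(j)\bigr]+\zeta\bigl[\ell_{j'}+T(j')-P(j')\bigr].
\]
Let $\mathbf{g}=(g_j)_{j=1}^p$, $\mathbf{f}=(f_j)_{j=1}^p$ and $M'=aC-bS$. From
the definitions and Lemma \ref{darboux} we get
\begin{equation}\label{ends}
g_1=2s+O_*(n^{-1}),\qquad g_p=O_*(n^{-1}),\qquad f_1=-2s+O_*(n^{-1}).
\end{equation}

\begin{proposition}\label{glue}
Let $\mathbf{w}=2an^{-1/2}\one$. Then:
\begin{description}
\item[\rm\ref{glue}.1)]
$M\mathbf{g}=\varrho_+e^{\ii(\Phi+\delta_+)}\,\overline{\mathbf{g}}-\mathbf{w}+O_*(n^{-1})$;
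\item[\rm\ref{glue}.2)]
$M'\mathbf{g}=-\varrho_-e^{\ii(\Phi+\delta_-)}\,\overline{\mathbf{g}}-\mathbf{w}+O_*(n^{-1})$;
\item[\rm\ref{glue}.3)]
$M\mathbf{f}=(-1)^{p+1}\varrho_-e^{\ii(3\Phi+\delta_-)}\,\overline{\mathbf{f}}-\mathbf{w}+O_*(n^{-1})$,
if $n$ is odd.
\end{description}
\end{proposition}

\begin{proof}
Let $k\in\{1,\dots,p\}$. By Lemmas \ref{table} and \ref{poisson},
\[
\widehat g(\pm k)=\kappa_\pm\overline{g_k}+O_*(n^{-3/2}).
\]
We have $g_j=0$ for $j<0$, $g_0=1$, and $g_j=O_*(j^{-3/2})$ for $j>p$. Collect
the terms with $j>p$ by residue classes modulo $n$. They form a vector of
$\mathbb C^n$ with entries $O_*(n^{-3/2})$, whose unitary Fourier transform is
therefore $O_*(n^{-1})$. Thus
\begin{equation}\label{onesided}
\frac1{\sqrt n}\Bigl(1+\sum_{j=1}^pg_je^{\pm2\pi\ii jk/n}\Bigr)_{k=1}^p
=\kappa_\pm\overline{\mathbf{g}}+O_*(n^{-1}).
\end{equation}
Adding and subtracting the two relations, we obtain from (\ref{kappa})
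\[
C\mathbf{g}=Ee^{-\ii\beta}\,\overline{\mathbf{g}}-2n^{-1/2}\one+O_*(n^{-1}),\qquad
S\mathbf{g}=Ee^{\ii\beta}\,\overline{\mathbf{g}}+O_*(n^{-1}).
\]
This proves \ref{glue}.1) and \ref{glue}.2).

Now we turn to \ref{glue}.3). Here $k'=p-k+\frac12$, and
\[
(-1)^je^{\pm2\pi\ii jk/n}=e^{\mp2\pi\ii jk'/n},\qquad
e^{\pm2\pi\ii jk/n}=(-1)^ke^{\mp2\pi\ii j'k/n}.
\]
So the first bracket in $f_j$ is transformed at the frequency $\mp k'$, and the
second, as a sequence in $j'$, at the frequency $\mp k$. Since
$E^2\overline{\kappa_\mp}=\pm\ii\kappa_\mp$ and
$e^{\mp\ii\pi k'}=\mp\ii(-1)^{p-k}$, we have
\[
\widehat{P_1}(\mp k')=E^2e^{\mp\ii\pi k'}\,\overline{\widehat P(\mp k')}
=(-1)^{p-k}\kappa_\mp P(k')=(-1)^k\zeta\kappa_\mp\overline{P_1(k)}.
\]
Hence, by Lemmas \ref{table} and \ref{poisson}, up to $O_*(n^{-3/2})$,
\begin{align*}
\widehat f(\pm k)&=\kappa_\mp\Bigl[\overline{T(k')}+\overline{\ell_{k'}}
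-\overline{P(k')}-(-1)^k\zeta\,\overline{P_1(k)}\Bigr]\\
&\quad+(-1)^k\zeta\kappa_\mp\Bigl[\overline{U(k)}+\overline{m_k}-\overline{P(k)}\Bigr]
=\zeta\kappa_\mp\overline{f_k}.
\end{align*}
By Lemma \ref{darboux}, $f_0=1+O_*(n^{-3/2})$, and $f_j=O_*((n+|j|)^{-3/2})$ for
$j<0$ and for $j>p$. So (\ref{onesided}) holds with $\mathbf{f}$ in place of
$\mathbf{g}$ and $\zeta\kappa_\mp$ in place of $\kappa_\pm$, and we conclude as
before.
\end{proof}

The vector $\mathbf{w}$ is not small, but it is real. So it disappears when we
take imaginary parts. If the scalar coefficient on the right side is real too, we
obtain an approximate eigenvector.

\section{Computation of the eigenvalues of $Q_n$}

Let $d_+=1$. Let $d_-=1$ for even $n$ and $d_-=3$ for odd $n$. With the notation
(\ref{phases}), put
\[
\Psi_\pm(t)=d_\pm\Phi(t)+\delta_\pm(t).
\]
These functions extend to odd analytic functions in the strip $|\im t|\le1/4$,
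since
\begin{equation}\label{derivs}
\Phi'(t)=\log\frac{2n}\pi-\frac{\psi(\frac12+\ii t)+\psi(\frac12-\ii t)}2,\qquad
\delta_\pm'(t)=\frac{\sqrt2\,\pi}{3\cosh\pi t\pm1},
\end{equation}
where $\psi=\Gamma'/\Gamma$. In this strip
$\Psi_\pm'(t)=d_\pm\log n+O(\log(2+|t|))$. Thus, for large $n$,
\begin{equation}\label{monotone}
\tfrac12\log n\le\re\Psi_\pm'(t)\le4\log n\qquad
\text{if }\ |\re t|\le\log n,\quad|\im t|\le\tfrac14 .
\end{equation}
For $k\ge1$, let $t_k^\pm$ be the unique solution in $[0,\log n]$, when there is
one, of
\begin{equation}\label{quant}
\Psi_\pm(t_k^\pm)=k\pi,
\end{equation}
and put $\varrho_k^\pm=\varrho_\pm(t_k^\pm)$. To each solution we attach $n-2p$
real numbers, as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
&\text{attached to }t_k^+&\text{attached to }t_k^-\\ \hline
n\text{ odd}&(-1)^k\varrho_k^+&(-1)^{k+p+1}\varrho_k^-\\
n\text{ even}&(-1)^k\varrho_k^+,\quad(-1)^{k+n/2}\varrho_k^+&\varrho_k^-,\quad-\varrho_k^-
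\end{array}
\]
For $0<c<1$, let $\mathcal X_n(c)$ be the list, with repetitions, of the numbers
attached to all solutions $t_k^\pm\le c\log n$.

\begin{lemma}\label{modeltrace}
For fixed $0<c<1$, one has
\[
\sum_{x\in\mathcal X_n(c)}(4x^2-3)^2=\frac4{\pi^2}L_n+(n-2p)\Bigl(\frac{3\tau}2-1\Bigr)
+O\bigl(n^{-1/4}+n^{-2\pi c}\log n\bigr).
\]
\end{lemma}

\begin{proof}
A number attached to $t$ contributes $\sigma(t)=\sech^2\pi t$. Fix one of the
signs $\pm$ and omit it. Let $t_N$ be the largest solution not exceeding
$c\log n$. By (\ref{monotone}), $t_N\ge c\log n-1$ for large $n$. We apply
Euler's summation formula on $[-N,N]$ to the even function
$u\mapsto\sigma(\Psi^{-1}(\pi u))$, and expand $u-\lfloor u\rfloor-\frac12$ in
its boundedly convergent Fourier series. This gives
\[
1+2\sum_{k=1}^N\sigma(t_k)=\frac2\pi\int_0^{t_N}\sigma\Psi'\,dt+\sigma(t_N)
-\sum_{l\ge1}\frac1{\pi l}\im\int_{-t_N}^{t_N}\sigma'(t)e^{2\ii l\Psi(t)}dt .
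\]
In the rectangle $|\re t|\le t_N$, $0\le\im t\le1/4$, we have
$\sigma'(t)=O(e^{-2\pi|\re t|})$ and, by (\ref{monotone}),
$|e^{2\ii l\Psi(t)}|\le n^{-l\im t}$. Moving the last integral to the other three
sides, we see that it is $O(n^{-l/4}+n^{-2\pi c}/l)$. Hence
\begin{equation}\label{euler}
\sum_{k=1}^N\sigma(t_k)=\frac1\pi\int_0^\infty\sigma\Psi'\,dt-\frac12
+O\bigl(n^{-1/4}+n^{-2\pi c}\log n\bigr).
\end{equation}

Now we evaluate the integral. The classical formulas
\[
\re\psi\Bigl(\frac12+\ii t\Bigr)=\int_0^\infty\Bigl(\frac{e^{-u}}u-\frac{\cos tu}{2\sinh(u/2)}\Bigr)du,
\quad \pi\int_0^\infty\sigma(t)\cos tu\,dt=\frac{u}{2\sinh(u/2)}
\]
give
\[
\pi\int_0^\infty\sigma(t)\re\psi\Bigl(\frac12+\ii t\Bigr)dt
=\int_0^\infty\Bigl(\frac{e^{-u}}u-\frac u{4\sinh^2(u/2)}\Bigr)du=-\gamma_E-1 .
\]
Indeed, the integrals of the two terms over $(\varepsilon,\infty)$ are
$-\log\varepsilon-\gamma_E+o(1)$ and $1-\log\varepsilon+o(1)$. By
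(\ref{derivs}), we get $\frac1\pi\int_0^\infty\sigma\Phi'\,dt=L_n/\pi^2$.
Moreover, with $v=\sinh\pi t$,
\[
\frac1\pi\int_0^\infty\sigma\,(\delta_+'+\delta_-')\,dt
=\frac{6\sqrt2}\pi\int_0^\infty\frac{dv}{(1+v^2)(8+9v^2)}=\frac92-3\sqrt2=\frac{3\tau}2 .
\]
It remains to add (\ref{euler}) over the two signs, to multiply by $n-2p$, and to
note that $(n-2p)(d_++d_-)=4$.
\end{proof}

Now we prove our main result.

\begin{theorem}\label{main}
There are positive absolute constants $c<1$, $K$ and $n_0$ such that, for every
$n\ge n_0$, the members of $\mathcal X_n(c)$ can be matched with distinct indices
$j\in\{1,\dots,p\}$ so that:
\begin{description}
\item[\rm\ref{main}.1)] if $x$ is attached to the solution $t$ of (\ref{quant})
and is matched with $j$, then
\[
|x_j-x|\le Ke^{Kt}\,\frac{\log n}n\le n^{-1/2};
\]
\item[\rm\ref{main}.2)] if $j$ is not matched, then $|4x_j^2-3|\le n^{-c}$.
\end{description}
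\end{theorem}

\begin{proof}
We take $c<1/16$ so small that each of the finitely many bounds
$O_*(n^{-1}\log n)$ below is at most $n^{-1/2}$ for $t\le c\log n$ and large $n$.
By (\ref{monotone}), $t_1^\pm$ and the differences $t_{k+1}^\pm-t_k^\pm$ are at
least $\pi/(4\log n)$. In particular, the list has $O(\log^2n)$ members.

We begin with \ref{main}.1). For each member $x$ we give a real vector
$\mathbf{y}$ with
\begin{equation}\label{quasi}
(M+xI)\mathbf{y}=O_*(n^{-1}).
\end{equation}
Put $\mathbf{u}=\im\mathbf{g}$. If $t=t_k^+$, the imaginary part of
\ref{glue}.1) is (\ref{quasi}) with $\mathbf{y}=\mathbf{u}$ and
$x=(-1)^k\varrho_k^+$. If $n$ is odd and $t=t_k^-$, the imaginary part of
\ref{glue}.3) is (\ref{quasi}) with $\mathbf{y}=\im\mathbf{f}$ and
$x=(-1)^{k+p+1}\varrho_k^-$.

If $n$ is even, let $(R\mathbf{v})_j=v_{n/2-j}$ and $(D\mathbf{v})_j=(-1)^jv_j$.
From $CR=DC$, $SR=-DS$ and their transposes we deduce
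\[
M\,RD=(-1)^{n/2}RD\,M,\qquad M(R\pm D)=\pm(R\pm D)M' .
\]
So for $t=t_k^+$ we can also take $\mathbf{y}=RD\mathbf{u}$ and
$x=(-1)^{k+n/2}\varrho_k^+$. For $t=t_k^-$, \ref{glue}.2) gives
$M'\mathbf{u}=(-1)^k\varrho_k^-\mathbf{u}+O_*(n^{-1})$, and we take
$\mathbf{y}=(R\pm D)\mathbf{u}$ and $x=\mp(-1)^k\varrho_k^-$.

By (\ref{ends}), the first or the last entry of each $\mathbf{y}$ has modulus
$2t+O_*(n^{-1})$. Thus $\|\mathbf{y}\|\ge t\ge\pi/(4\log n)$. As $M$ is
symmetric, some $x_j$ lies within $O_*(n^{-1}\log n)$ of $x$.

A number is repeated in the list only when $4\mid n$. It then occurs twice, with
the vectors $\mathbf{u}$ and $RD\mathbf{u}$. Looking at the first and the last
entries, we get
\[
\|\alpha_1\mathbf{u}+\alpha_2RD\mathbf{u}\|\ge t\sqrt{\alpha_1^2+\alpha_2^2},
\qquad\alpha_1,\alpha_2\in\mathbb R .
\]
So $M+xI$ has norm $O_*(n^{-1}\log n)$ on a two-dimensional subspace. By the
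minimax principle, two of the $x_j$ lie within that distance of $x$.

Finally, the spacing of the solutions and the formula for $\varrho_\pm$ show that
two different numbers of the list differ by at least a constant times
$n^{-\pi c}/\log^2n$. This exceeds $2n^{-1/2}$ for large $n$. Hence the indices
found above are distinct, and \ref{main}.1) is proved.

Now we turn to \ref{main}.2). By \ref{main}.1), the sum of $(4x_j^2-3)^2$ over
the matched indices differs from the sum in Lemma \ref{modeltrace} by
$O(n^{-1/2}\log^2n)$. The explicit terms in Lemma \ref{modeltrace} and in
Proposition \ref{trace} coincide. Subtracting, we obtain
\[
\sum_{j\text{ not matched}}(4x_j^2-3)^2=O\bigl(n^{-1/4}+n^{-2\pi c}\log n\bigr),
\]
which is at most $n^{-2c}$ for large $n$.
\end{proof}

As a consequence we get the distribution of the outliers. Put
$(\nu_+,\nu_-)=(2,2)$ for even $n$ and $(\nu_+,\nu_-)=(1,3)$ for odd $n$.

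\begin{corollary}\label{count}
As $n\to\infty$, the following statements hold.
\begin{description}
\item[\rm\ref{count}.1)] Fix $\theta\in(0,\pi/4)$, $\theta\ne\pi/6$. If
$\theta<\pi/6$, take the arc of arguments $(0,\theta)$ and the sign $+$.
Otherwise take the arc $(\theta,\pi/4)$ and the sign $-$. This arc, and each of
its mirror images in the other three quadrants, contains
\[
\frac{\nu_\pm}{2\pi^2}\,\arcosh\Bigl(\frac1{|2\cos2\theta-1|}\Bigr)\log n+O(1)
\]
eigenvalues of $Q_n$, where the error term depends on $\theta$.
\item[\rm\ref{count}.2)] The spectrum of $Q_n$ tends, in the Hausdorff metric, to
$\{z:|z|=1,\ |\re z|\ge1/\sqrt2\}$. A fixed small disc centered at any of the
four points $\pm e^{\pm\ii\pi/6}$ contains $n/4+O(\log n)$ eigenvalues.
\item[\rm\ref{count}.3)] For fixed $0<\varepsilon<1$, the number of singular
values of $Q_n^6+I$ greater than $\varepsilon$ lies between two positive
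multiples of $\log n$.
\end{description}
\end{corollary}

\begin{proof}
Define $t>0$ by $\sech\pi t=|2\cos2\theta-1|$. The eigenvalues in the four arcs
are the non-real ones with $\pm(4x_j^2-3)>\sech\pi t$. By Theorem \ref{main} and
the separation of the members of $\mathcal X_n(c)$, these indices $j$ correspond,
with $O(1)$ exceptions, to the numbers attached to the solutions $t_k^\pm<t$.
There are $d_\pm t\pi^{-1}\log n+O(1)$ such solutions, and each carries $n-2p$
numbers. Up to $O(1)$, half of all these numbers are positive. Since
$\nu_\pm=(n-2p)d_\pm$, we get \ref{count}.1).

The coefficient of $\log n$ is strictly monotone in $\theta$ on either side of
$\pi/6$. So every subarc contains eigenvalues for large $n$, and \ref{count}.2)
follows from \ref{count}.1) and Theorem \ref{arcs}.

The singular values of $Q_n^6+I$ are the numbers $|\lambda^6+1|$, where $\lambda$
runs over the eigenvalues of $Q_n$. On the two limit arcs, $z^6+1$ vanishes only
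at $\pm e^{\pm\ii\pi/6}$, and it equals $2$ at $z=\pm1$. Thus \ref{count}.3)
follows from \ref{count}.1).
\end{proof}

\section{Conclusions}

We studied the eigenvalues of the matrix $Q_n$ that diagonalizes the
$\gamma$-matrices. For every $n\ge3$ it has infinite order, its spectrum lies on
two open quarter circles and avoids the primitive twelfth roots of unity, and the
number of eigenvalues with $|\re z|>\sqrt3/2$ is given by a closed formula. For
large $n$, every non-real eigenvalue is within $O(n^{-c})$ of one of those four
roots or is given, to that accuracy, by the equations (\ref{quant}). In
particular, $Q_n^6$ equals $-I$ up to a term of any prescribed positive norm and
a term of rank $O(\log n)$. We did not optimize the exponent $c$, and we did not
consider other orderings of the columns of $Q_n$.

\end{document}
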